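# A Constant-Factor Approximation for Two-Stage Stochastic Steiner Forest with Order-Preserving Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-stage stochastic Steiner forest problem with explicitly listed scenarios, where the first stage and every scenario price the edges by a metric of their own. We give a deterministic constant-factor approximation algorithm for the case that these metrics are order-preserving, that is, every node has one ranking of the other nodes by distance that is valid in all of them. To our knowledge, earlier constant-factor algorithms in general metrics, even for Steiner trees, require all costs to be multiples of a single metric. Our algorithm rounds the natural linear program and loses only a constant factor in the first stage and in each individual scenario.

We also show that the assumption cannot be relaxed by any constant factor. If the rankings are only valid up to a factor $1+\eta$, for any fixed $\eta>0$, then there is no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms.

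## 1 Introduction

In two-stage stochastic network design, some connections are bought before the demands are known, and the network is completed after a random scenario has been revealed. Nearly all positive results assume that prices change by an *inflation factor*, which multiplies the costs of all edges at once. Under this assumption, Ravi and Sinha [16] obtained a constant factor for shortest paths. Constant factors for Steiner trees are due to Gupta et al. [12] and Gupta, Ravi, and Sinha [13]. The Steiner forest problem was settled by Gupta and Kumar, first by a primal-dual algorithm [10] and later by sampling [11].

Much less is possible when relative prices change. Gupta, Hajiaghayi, and Kumar [9] studied Steiner trees with one cost function per stage and proved a polylogarithmic upper bound and an $\Omega(\log\log n)$ lower bound. They also showed that the problem is as hard as label cover if the costs depend arbitrarily on the scenario.

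Willamowski and Bley [17] found a tractable class between these extremes for location problems. They call scenario metrics *order-preserving* if each facility sees the other facilities in the same order of distance in all scenarios, and they obtain constant factors for direct, tree, cable, and tour connections. In their problems, only facilities can be bought in advance. Every connection is bought when the metric is already known. We show that preserving the order also suffices when the network itself is built in two stages.

Formally, an instance of the two-stage stochastic Steiner forest (tsSF) problem consists of a complete graph $(V,E)$ on $n$ nodes, a *first-stage metric* $c^0:E\to\mathbb Q_{>0}$, and a list of $m$ scenarios. Scenario $k\in[m]$ has a probability $p_k$, a metric $c^k:E\to\mathbb Q_{>0}$, and a set $D^k$ of node pairs. We seek edge sets $F^0,F^1,\dots,F^m$ such that $F^0\cup F^k$ connects every pair of $D^k$, for all $k$, and

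$$c^0(F^0)+\sum_{k=1}^m p_k\,c^k(F^k)$$

is minimal. Stochastic Steiner tree is a special case. So is multicommodity rent-or-buy with an individual rental metric for each commodity.

Since first-stage edges may end at any node, we impose the order condition on all nodes and include $c^0$ in the family. For example, it holds if $c^k=g_k\circ d$ for a metric $d$ and arbitrary positive, non-decreasing, concave functions $g_k$. This covers fixed charges, long-distance discounts, and price caps that differ between scenarios. The condition only compares edges with a common endpoint, so it also admits price changes that depend on the location.

We prove two results.

- With order-preserving metrics, tsSF has a deterministic constant-factor approximation (Theorem 13). The guarantee holds for every scenario separately, relative to the natural linear program. It therefore extends to the min-max objective (Corollary 14). The constant is very large, and we do not optimize it.
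- If the order is preserved only up to a fixed factor $1+\eta$, the problem is as hard as label cover, even with one pair per scenario and a common root (Theorem 2).

Rankings of this kind also appear in the study of metric distortion, for instance for matchings [2] and spanning trees [7]. There, a single solution is evaluated in an unknown metric. In our problem, the first stage must be cheap in one metric and must leave a cheap completion in each of many others, however small the optimal completion cost is.

Section 2 contains the hardness result. In Section 3 we construct a reference metric with respect to which all given metrics behave like concave functions. Section 4 presents and analyzes the rounding algorithm, and Section 5 lists open questions.

## 2 Hardness of Approximation

**Definition 1** *Let $\eta\ge0$. Metrics $c^0,\dots,c^m$ on $V$ are* $\eta$-order-preserving *if every $v\in V$ has a list of $V$, starting with $v$, such that $c^k(v,a)\le(1+\eta)\,c^k(v,b)$ for all $k$ whenever $a$ precedes $b$. For $\eta=0$ we call them* order-preserving.

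**Theorem 2** *Fix $\eta,\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, there is no $2^{\log^{1-\varepsilon}n}$-approximation algorithm for tsSF with $\eta$-order-preserving metrics. This holds even if $D^k=\{\{s_k,r\}\}$ for a common root $r$.*

As in [9], the hardness comes from label cover. The new step hides arbitrary price differences in measures that vary slowly from scale to scale. These measures follow a classical construction of Kahane [14].

*Proof.* In the minimization version of label cover we are given a bipartite graph with $m$ edges, a label set for each vertex, and a map $\pi_k$ from the labels of $u$ to the labels of $v$ for each edge $k=(u,v)$. We must choose as few vertex-label pairs as possible such that each edge $k=(u,v)$ has chosen pairs $(u,a)$ and $(v,\pi_k(a))$. Under the stated assumption, instances of size $N$ cannot be approximated within $2^{\log^{1-\varepsilon}N}$ for any $\varepsilon>0$ [15,18].

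**A connection problem.** Build a graph $G$ with a path of $2m$ edges for each vertex-label pair. The paths of all right vertices end in a common node $r$. For each $k=(u,v)$, add a node $s_k$. For each label $a$ of $u$, join $s_k$ to the start of path $(u,a)$, and join the end of this path to the start of path $(v,\pi_k(a))$. Let $A_k$ consist of these edges and of all label paths of $u$ and $v$.

Call $H\subseteq E(G)$ *feasible* if $H\cap A_k$ contains an $s_k$–$r$ path for every $k$. Every simple $s_k$–$r$ path in $A_k$ consists of two matching label paths and two further edges. Hence a feasible $H$ yields a label cover of size at most $|H|/(2m)$, and a label cover of size $z$ yields a feasible set of size at most $4mz$. It suffices to reduce from the problem of finding a smallest feasible set $H^*$. Let $M:=|E(G)|$.

**A measure on $[0,1]$.** Fix a small rational $\gamma>0$, depending on $\eta$. The interval $[0,1]$ is the *cell* of level $0$ and has density $1$. In each of $L$ rounds, split every cell into four equal cells. If its density is below $M$, the children receive this density multiplied by $1,\,1+\gamma,\,1-\gamma,\,1$, from left to right. Otherwise they inherit it. Let $\nu$ be the resulting probability measure. All densities are at most $2M$.

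Call a level-$L$ cell *full* if its density is at least $M$. The full cells have total length at most $1/M$. A density $\vartheta<M$ satisfies $\vartheta\le\sqrt{M\vartheta}$, so the other cells have total measure at most

$$\sqrt M\,\Big(\frac{2+\sqrt{1+\gamma}+\sqrt{1-\gamma}}4\Big)^L .$$

This is at most $1/(mM^2)$ for a suitable $L=O_\gamma(\log(mM))$.

**The instance.** View each edge of $G$ as a copy of $[0,1]$, and let $V$ be the set of endpoints of all level-$L$ cells. Its size is polynomial. Let $c^0$ be the shortest-path distance. Let $\nu_k$ equal $\nu$ on the edges of $A_k$ and ordinary length on all other edges. Let $c^k$ be $m$ times the shortest-path distance under $\nu_k$, and put $p_k:=1/m$.

We claim that sorting by $c^0$ gives lists as in Definition 1. Fix $k$. We use two facts about $\nu_k$.

1. Two level-$\ell$ cells with a common endpoint have densities within a factor $(1+\gamma)/(1-\gamma)$. This is clear for siblings and on level $0$. In all other cases both cells have the densities of their parents, and induction applies.
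2. A subinterval $I$ of a cell $C$ of density $\vartheta$ satisfies $|\nu_k(I)-\vartheta|I||\le\gamma\,\nu_k(C)$. Indeed, splitting the cells $j$ levels below $C$ changes the measure of $I$ in at most two of them, by at most $(\gamma/4)2^{-j}\nu_k(C)$ each.

Given $v\in V$ and $t\ge4^{-L}$, let $\ell\ge0$ be minimal with $4^{-\ell}\le t$, and let $\vartheta$ be the density of a level-$\ell$ cell containing $v$. Consider a simple path of length $t$ starting at $v$. If $\ell\ge1$, it runs through at most five level-$\ell$ cells. If $\ell=0$, all these cells have density $1$. At most two cells are traversed partially. By the two facts, the path has measure $(1\pm O(\gamma))\vartheta t$. Therefore $t=c^0(v,a)\le c^0(v,b)$ implies $c^k(v,a)\le(1+O(\gamma))\,c^k(v,b)$. This proves the claim for small $\gamma$.

**Comparison of costs.** Buy the full cells of the edges of $H^*$ in the first stage and complete an $s_k$–$r$ path in $H^*\cap A_k$ in scenario $k$. The cost is at most $|H^*|/M+1/M\le2|H^*|/M$.

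Conversely, a solution of cost $B$ yields a feasible set of size at most $4MB$. If $B>1/2$, take $E(G)$. Otherwise, replace each purchased edge by the cells of a shortest path in the metric in which it was paid. Scenario $k$ then has an $s_k$–$r$ path made of entire edges of $G$. These edges lie in $A_k$, since any other edge would contribute $1$ to the objective. On each of them the first-stage cells have measure at least $1/2$, and hence length at least $1/(4M)$. So the union of the paths has at most $4MB$ edges.

Thus the reduction has polynomial size and preserves approximation ratios up to a constant factor. ∎

## 3 A Reference Metric

From now on, $c^0,\dots,c^m$ are order-preserving. Valid lists are obtained by sorting according to $\sum_k c^k(v,\cdot)$. The ratio between two of the metrics may vary without bound over the edges. Nevertheless, there is one metric that grows at least as fast as all of them, up to a constant, around every node.

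**Lemma 3** *One can compute in polynomial time a metric $\rho$ on $V$ such that every $c\in\{c^0,\dots,c^m\}$ and all $u,v,w\in V$ with $u\ne v$ satisfy*

$$c(u,w)\le16\cdot\max\Big\{1,\frac{\rho(u,w)}{\rho(u,v)}\Big\}\cdot c(u,v).$$

*Proof.* Let $L\ge1$ be the least integer with $\max_e c^k(e)\le2^L\min_e c^k(e)$ for all $k$. Let $A(a,b)$ be the initial segment of the list of $a$ that ends with $b$. We define a digraph with vertex set $E$. For every ordered pair $(a,b)$ of distinct nodes it has the following arcs.

- A *light* arc of length $1$ leads from $\{a,b\}$ to each $f\in E$ with $f\subseteq A(a,b)$. Note that $c(f)\le2c(a,b)$.
- A *heavy* arc of length $L$ leads from $\{a,b\}$ to $\{a,b^+\}$, if $b$ has a successor $b^+$ in the list of $a$.

Fix $e^*=\{a^*,b^*\}$ with $A(a^*,b^*)=V$. Let $h(e)\le nL+1$ be the distance from $e$ to $e^*$ in the digraph. Put $q(e):=2^{-h(e)}$ and $q(a,a):=0$, and let $\rho$ be the shortest-path metric of $q$.

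We first show $q/4\le\rho\le q$. Let $a,b,d$ be distinct. If $d$ precedes $a$ in the list of $b$, a light arc leads from $\{a,b\}$ to $\{a,d\}$. Otherwise, one leads there from $\{b,d\}$. Hence

$$q(a,d)\le2\max\{q(a,b),q(b,d)\}.\tag{1}$$

Now Frink's chain argument [5] applies. For a chain $v_0,\dots,v_s$ with $s\ge2$ and $q_i:=q(v_{i-1},v_i)$, we claim

$$Q:=q(v_0,v_s)\le2q_1+4(q_2+\dots+q_{s-1})+2q_s .$$

Let $i\ge1$ be minimal with $Q\le2q(v_0,v_i)$. The case $i=1$ is immediate. Otherwise (1) gives $Q\le2q(v_{i-1},v_s)$, which settles $i=s$. For $1<i<s$ we get $Q\le q(v_0,v_i)+q(v_{i-1},v_s)$, and induction on the two shorter chains proves the claim. Thus $q\le4\rho$.

Let $e=\{u,v\}$, $f=\{u,w\}$ with $w\neq u$, and $J:=\max\{h(e)-h(f),0\}+2$. Since $2^J=4\max\{1,q(f)/q(e)\}$, it remains to prove $c(f)\le2^Jc(e)$. Suppose this fails.

Follow a shortest path $e=e_0,e_1,\dots$ to $e^*$. Let $i\le J$ be maximal such that its first $i$ arcs exist and are light. By induction, $c(e_i)\le2^ic(e)$, and both nodes of $e_i$ are within $c$-distance $2^ic(e)<c(f)$ of $u$. So they lie in $A(u,w)$.

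**Case 1:** $i=J$. The light arc from $f$ to $e_i$ gives $h(f)\le1+h(e)-J$, contrary to the choice of $J$.

**Case 2:** $i<J$ and $e_i=e^*$. The light arc from $e^*$ to $f$ gives $c(f)\le2^{i+1}c(e)$, a contradiction.

**Case 3:** $i<J$ and the next arc is heavy, from $\{a,b\}$ to $\{a,b^+\}$. Then $c(a,w)\ge c(f)-2^ic(e)>2^ic(e)\ge c(a,b)$, so $b^+\in A(a,w)$. Light arcs lead from $f$ to $\{a,w\}$ and on to $\{a,b^+\}$. Hence $h(f)\le2+h(e)-L$, and so $J\ge L$. Now $c(f)>2^Lc(e)$ contradicts the choice of $L$. ∎

Below, *length* and *distance* refer to $\rho$ unless another metric is named. We write $B(v,t):=\{u\in V\mid\rho(u,v)\le t\}$. For a metric $c$ of the family, a node $v$, and $t>0$, define

$$\theta(v,t):=\min_{e\in E}\frac{c(e)}{\rho(e)}+\max_{\{a,b\}\in E}\frac{c(a,b)}{t+\max\{\rho(v,a),\rho(v,b)\}},\qquad\varphi(v,t):=t\cdot\theta(v,t).$$

The *price* $\varphi(v,t)$ estimates the cost of an edge of length $t$ near $v$, and $\theta(v,t)$ is the price per unit length.

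**Lemma 4** *These functions have the following properties.*

- (P1) *$\varphi(v,\cdot)$ increases from $0$ to $\infty$, and $\theta(v,\cdot)$ is non-increasing. In particular, $\varphi(v,\beta t)\le\beta\varphi(v,t)$ for $\beta\ge1$.*
- (P2) *$\varphi(u,t)\le(1+\rho(u,v)/t)\,\varphi(v,t)$.*
- (P3) *$c(a,b)\le2\varphi(v,t)$ for all $a,b\in B(v,t)$.*
- (P4) *If $e$ has an endpoint in $B(v,2t)$, then $\min\{\rho(e),t\}\cdot\theta(v,t)\le100\,c(e)$.*

*Proof.* The first three properties follow from the definition and the triangle inequality. For (P4), let $u\in e\cap B(v,2t)$. For any $a,b$ and $R:=\max\{\rho(u,a),\rho(u,b)\}$, Lemma 3 gives

$$c(a,b)\le c(u,a)+c(u,b)\le32\,\frac{\rho(e)+R}{\rho(e)}\,c(e).$$

Hence $\varphi(u,\rho(e))\le33c(e)$. By (P1), $\min\{\rho(e),t\}\,\theta(u,t)\le33c(e)$. Finally, $\theta(v,t)\le3\theta(u,t)$ by (P2). ∎

## 4 Two-Stage Stochastic Steiner Forest

Let $\delta(U)$ be the set of edges with exactly one endpoint in $U$. We round the linear program

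$$
\begin{aligned}
\min\quad&c^0\cdot x+\sum_{k=1}^m p_k\,c^k\cdot y^k\\
\text{s.t.}\quad&(x+y^k)(\delta(U))\ge1\quad\text{for all }k\text{ and all }U\text{ separating a pair of }D^k,\\
&x,y^1,\dots,y^m\ge0 .
\end{aligned}\tag{LP}
$$

It is a relaxation of tsSF and can be solved in polynomial time through its flow formulation.

The algorithm condenses $x$ into discrete *tokens* and builds a network wherever a short walk collects many of them. The first stage ignores the vectors $y^k$. It uses a more generous notion of "many" than feasibility alone would require. This slack ensures that a second-stage path never has to pay much for attaching to different first-stage components.

### 4.1 Algorithm

A *ball* is a pair $N=(v,t)$ of a center $v\in V$ and a radius $t\in\{2^j\mid j\in\mathbb Z\}$. Tokens are balls as well. For a multiset $P$ of tokens, $\varphi(P)$ denotes the sum of their prices.

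**Tokens for short edges.** For a vector $w\in\mathbb Q_{\ge0}^E$ we define a token set $P(w)$. Scan the balls by non-decreasing radius. At $(v,t)$, consider the edges inside $B(v,t)$ that have not been assigned yet. If they satisfy $\sum_e w_e\rho(e)\ge t/256$, make $(v,t)$ a token and assign them to it.

**Tokens for long edges.** A ball $(v,t)$ is *loaded* if the edges longer than $t$ with an endpoint in $B(v,t)$ have total $x$-value at least $1/16$. A token $(u,\omega)$ *hits* $(v,t)$ if $\rho(u,v)\le2t$ and $\omega\ge t$.

Let $t_0$ be the largest radius with $2t_0<\min_e\rho(e)$. Start with $Q=\emptyset$ and scan the balls of radius at least $t_0$ by non-decreasing radius. If $(v,t)$ is loaded and not hit by $Q$, add the token $(v,\omega)$, where $\omega$ is the least radius with $\varphi(v,\omega)\ge6\varphi(v,t)$. Here prices refer to $c^0$.

In the end $Q$ hits every loaded ball. This includes a loaded ball $(v,t)$ with $t<t_0$, since then $(v,t_0)$ is loaded and is hit by a token centered at $v$. Let $P^0$ be the disjoint union of $P(x)$ and $Q$.

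**Definition 5** *Let $P$ be a multiset of tokens and $\kappa\ge1$.*

- *A* $\kappa$-certificate *for $(v,t)$ consists of a walk from $v$ of length at most $\kappa t$ and a set of tokens of $P$, centered on this walk, whose radii sum to at least $t/\kappa$. It is* fine *if all these radii are at most $4t$. A ball with a $\kappa$-certificate is* $\kappa$-dense *for $P$.*
- *Balls $(v,t)$ and $(v',t')$ are* adjacent *if $t/t'\in\{1/2,1,2\}$ and $\rho(v,v')\le4\min\{t,t'\}$.*
- *An edge set $F$* realizes *a family of balls with constant $\beta$ if each ball $(v,t)$ of the family can be given an* anchor *in $B(v,\beta t)$ such that the anchors of adjacent balls are connected in $F$.*

**Finding dense balls.** Let $K:=2^{14}$. We determine a family $\mathcal L$ that contains every ball that is $K$-dense for $P^0$, together with a $6K$-certificate for each member.

If a token of radius greater than $4t$ is centered in $B(v,Kt)$, include $(v,t)$ with this token as its certificate. Otherwise, replace each token of radius $\omega\le4t$ by $\lfloor2K|P^0|\omega/t\rfloor$ points at its center. Apply Garg's $3$-approximation [6] for the shortest tree that contains the root $v$ and at least $|P^0|$ of the points. Include $(v,t)$ if the tree found has length at most $3Kt$. (If $P^0$ is empty, so is $\mathcal L$.)

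A fine $K$-certificate collects at least $2|P^0|-|P^0|$ points, so every $K$-dense ball is included. Conversely, $|P^0|$ points represent a total radius of at least $t/(2K)$, so doubling an accepted tree gives a fine $6K$-certificate.

**Procedure Connect.** The input is a metric $c$ of the family, tokens $P$, and a family of balls with one $\kappa$-certificate each.

1. *Groups.* For each integer $j$, scan the balls that have fine certificates and satisfy $2^{j-1}<\theta(v,t)\le2^j$ by non-increasing radius. If the certificate of a ball shares a token with that of an earlier leader for the same $j$, the ball joins the group of one such leader. Otherwise it becomes the leader of a new group $g$. In this case let $T_g$ be its walk, $W_g$ its radius, and $\theta_g:=2^j$.

2. *Blocks.* For each ball $N=(v,t)$ in a group $g$, some node of $T_g$ lies within distance $\kappa t$ of $v$. Let $z_N\in[0,\kappa W_g]$ be its position along $T_g$. Scan the group by non-decreasing radius. Select $N$ unless a selected ball $N'$ has $|z_N-z_{N'}|\le t$. The anchor of $N$ is its own center if $N$ is selected, and the center of $N'$ otherwise. Buy a path through the selected centers in order of position. These centers form a *block* of *width* $W_g$.

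   In addition, the center of each token is a singleton block whose width is the radius of the token. A ball $(v,t)$ whose certificate is not fine is anchored at a token of its certificate with radius greater than $4t$.

3. *Links.* Two blocks of widths $W,W'$ are *close* if their distance is at most $(6\kappa+7)\min\{W,W'\}$. Choose a spanning forest of the closeness graph. For each of its edges, buy a shortest edge between the two blocks, unless they intersect.

```
Input:  Instance of tsSF with order-preserving metrics.
Output: Edge sets F^0, F^1, ..., F^m.
Compute the reference metric ρ and an optimal solution (x, y^1, ..., y^m) of (LP).
Compute the tokens P^0 from x.
Determine the family L of dense balls with their certificates.
Let F^0 be the output of Connect for c^0, P^0, L, and κ = 6K.
for all scenarios k do
    Give the edges of F^0 cost 0 and all other edges cost c^k.
    Compute a 2-approximate Steiner forest for D^k [1,8].
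    Let F^k consist of its edges outside F^0.
```

Algorithm tsSF

The algorithm runs in polynomial time. All numbers have polynomial encoding length, and only polynomially many radii can create a token or have a fine certificate. The remaining members of $\mathcal L$ do not influence the purchased edges and need not be listed.

### 4.2 Analysis of the First Stage

All constants hidden in $O(\cdot)$ are absolute, since we only use $\kappa\in\{16,6K\}$.

**Lemma 6** *For every metric $c$ of the family and every $w\ge0$ we have $\varphi(P(w))=O(c\cdot w)$. For $c=c^0$ we also have $\varphi(Q)=O(c^0\cdot x)$.*

*Proof.* The edges assigned to a token $(v,t)$ of $P(w)$ have length at most $2t$. Summing over them and using (P4) gives

$$\varphi(v,t)\le256\sum_e w_e\rho(e)\,\theta(v,t)\le256\cdot200\sum_e w_e\,c(e).$$

Every edge is assigned at most once, which proves the first bound.

A token of $Q$ created at $(v,t)$ has price at most $12\varphi(v,t)$ by (P1). Charge $x_e\varphi(v,t)$ to each edge $e$ that is longer than $t$ and has an endpoint in $B(v,t)$. These charges sum to at least $\varphi(v,t)/16$.

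Suppose that $(v,t)$ and a later ball $(v',t')$ charge $e$ through the same endpoint. Then $\rho(v,v')\le2t'$. The token $(v,\omega)$ did not hit $(v',t')$, so $t'>\omega$. By (P2),

$$\varphi(v',t')\ge\varphi(v,t')/3\ge2\varphi(v,t).$$

All these prices are at most $100c^0(e)$ by (P4). Thus the total charge to $e$ is at most $400\,x_ec^0(e)$. ∎

**Lemma 7** *Procedure Connect has the following properties.*

1. *Each walk $T_g$ has length at most $\kappa W_g$. Each ball $(v,t)$ of group $g$ satisfies $t\le W_g$, $\rho(v,T_g)\le\kappa t$, and $\theta(v,t)\le\theta_g$.*
2. *$\sum_g\theta_gW_g=O(\varphi(P))$.*
3. *The output realizes the given family with constant $2\kappa+1$, and it connects all anchors of any one group.*
4. *The output has $c$-cost $O(\varphi(P))$.*

*Proof.* Part 1 holds by construction.

For part 2, let a token $(u,\omega)$ belong to the certificate of the leader $(v,t)$ of $g$. The certificate is fine, so (P1) and (P2) give

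$$\theta(u,\omega)\ge\theta(u,4t)\ge\frac{\theta(v,t)}{4(\kappa+1)}\ge\frac{\theta_g}{8(\kappa+1)}.$$

For each value of $\theta_g$, a token belongs to at most one leader. Hence the values $\theta_g$ of all leaders using $(u,\omega)$ sum to at most $16(\kappa+1)\theta(u,\omega)$. Moreover, $W_g$ is at most $\kappa$ times the total radius in the leader's certificate. Therefore $\sum_g\theta_gW_g\le16\kappa(\kappa+1)\varphi(P)$.

For part 3, the anchor of $(v,t)$ lies within distance $(2\kappa+1)t$ of $v$, in a block of width at least $t$. The anchors of adjacent balls are thus at distance at most $(6\kappa+7)\min\{t,t'\}$. So their blocks are equal or close. The anchors of a group lie in one block.

For part 4, let $N=(v,t)$ and $N'=(v',t')$ be consecutive selected balls of $g$. Then $|z_N-z_{N'}|>\max\{t,t'\}$. Hence $d:=(2\kappa+1)|z_N-z_{N'}|$ satisfies $d\ge t$ and $d\ge\rho(v,v')$. By (P3) and (P1), $c(v,v')\le2\varphi(v,d)\le2\theta_gd$. So the path of $g$ costs $O(\theta_gW_g)$.

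Finally, root the forest of step 3 and let each block pay for the link to its parent. A block of width $W$ pays at most $2(6\kappa+7)\varphi(u,W)$ for one of its nodes $u$. For the block of a group we have $\varphi(u,W_g)\le\theta_gW_g$, since $u$ is the center of a ball of $g$. For a singleton block, $\varphi(u,W)$ is the price of its token. Part 2 completes the proof. ∎

Consequently, $c^0(F^0)=O(c^0\cdot x)$, and $F^0$ realizes $\mathcal L$ with constant $\beta:=12K+1$.

We call the connected components of $\mathcal L$ under adjacency *regions*. All anchors of a region are connected in $F^0$. Every token of $P^0$ is itself a $K$-dense ball and hence belongs to a region.

The next lemma says that a walk collects little outside a single region. Prize-collecting clustering [3] provides a similar property for one fixed metric. Here it follows from a standard dyadic stopping-time argument.

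**Lemma 8** *Let $(v,t)$ be a ball and let $Z$ be a walk from $v$ of length less than $t$. The tokens of $P^0$ that are centered on $Z$ and do not share a region with $(v,t)$ have total radius at most $t/K$.*

*Proof.* Parametrize $Z$ by length, so that it visits its nodes at times in $[0,t)$. For a half-open dyadic interval $I\subseteq[0,t)$ containing a visit, let $N(I)$ be the ball of radius $|I|$ centered at the first node visited in $I$.

If $N(I)\notin\mathcal L$, then $N(I)$ is not $K$-dense, so the tokens visited in $I$ have total radius less than $|I|/K$. The maximal intervals of this kind are disjoint. They account for a total radius of at most $t/K$.

Consider a token $(u,\omega)$ visited at a time outside all of them. The dyadic intervals containing this time give a chain of adjacent balls of $\mathcal L$ that ends at $(v,t)$. Its member of radius $s:=\min\{\omega,t\}$ is adjacent to $(u,s)$. The token itself certifies that $(u,s),(u,2s),\dots,(u,\omega)$ are $K$-dense. So it lies in the region of $(v,t)$. ∎

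**Lemma 9** *Let $T$ be a walk of length at most $16W$. Let the balls $(v_i,t_i)$ be $16$-dense for $P^0$ and lie in pairwise different regions. If $t_i\le2W$ and $\rho(v_i,T)\le36t_i$ for all $i$, then $\sum_i t_i\le4W$.*

*Proof.* Let $Z_i$ be the walk of a $16$-certificate of $(v_i,t_i)$. The same certificate shows that $(v_i,2t_i),\dots,(v_i,32t_i)$ are $K$-dense, so they lie in the region of $(v_i,t_i)$. Apply Lemma 8 to $Z_i$ and $(v_i,32t_i)$. It shows that $Z_i$ visits tokens of this region with total radius at least $t_i/16-32t_i/K\ge t_i/32$. These token sets are disjoint for different $i$.

Let $S:=\sum_i t_i$. For each $i$, insert into $T$ a detour that goes to $v_i$, follows $Z_i$, and returns. The resulting walk has length at most $\ell:=16W+104S$. Apply Lemma 8 to it with a radius in $(\ell,2\ell]$. The bound covers all of our regions except possibly one, so

$$\frac{S-2W}{32}\le\frac{2\,(16W+104S)}{2^{14}}.$$

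This implies $S\le4W$. ∎

### 4.3 Analysis of the Second Stage

Fix a scenario $k$ and write $c:=c^k$, $y:=y^k$, and $D:=D^k$. In this subsection, $\theta$ and $\varphi$ refer to $c$. We show that $F^0$ has a completion of cost $O(c\cdot y)$.

Let $\mathcal X\subseteq\mathcal L$ be the family of balls that are $16$-dense for $P^0$. Let $\mathcal Y$ be the family of all other balls that have a fine $16$-certificate for $P(y)$. Call the balls in $\mathcal X\cup\mathcal Y$ *bright* and all remaining balls *dark*. We first connect adjacent bright balls. Then we show that long edges of $y$ pay for crossing the dark ones.

**Lemma 10** *There is an edge set $Y$ with $c(Y)=O(c\cdot y)$ such that $F^0\cup Y$ realizes the bright balls with constant $\beta$.*

*Proof.* Apply Connect to $c$, $P(y)$, and $\mathcal Y$ with $\kappa=16$. By Lemmas 6 and 7, the cost is $O(c\cdot y)$. The balls of $\mathcal X$ keep their first-stage anchors. It remains to treat adjacent balls $N\in\mathcal X$ and $N'\in\mathcal Y$.

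For each group $g$ of $\mathcal Y$ and each region, choose one adjacent pair $N=(v,t)\in\mathcal X$ and $N'=(v',t')\in g$ with $N$ in this region, if there is one. Buy the edge between the two anchors. This suffices, since the anchors within a region and within a group are already connected.

Both anchors lie in $B(v',(2\beta+4)t')$. By (P3) and (P1), the edge costs $O(\varphi(v',t'))=O(\theta_gt)$. Furthermore, $t\le2W_g$ and $\rho(v,T_g)\le4t+16t'\le36t$. By Lemma 9, the radii $t$ chosen for $g$ sum to at most $4W_g$. Hence all these edges cost $O(\sum_g\theta_gW_g)=O(c\cdot y)$. ∎

**Lemma 11** *For every dark ball $(v,t)$ there is a set $U$ with $B(v,t)\subseteq U\subseteq B(v,2t)$ and*

$$x(\delta(U))+y(\{e\in\delta(U)\mid\rho(e)\le t\})<1/8 .$$

*Proof.* Suppose not. Form a network with a copy of capacity $x_e$ of each edge $e$, and a second copy of capacity $y_e$ if $\rho(e)\le t$. By the max-flow min-cut theorem, it carries a flow of value $1/8$ from $B(v,t)$ to $V\setminus B(v,2t)$. Decompose the flow into simple paths that end upon leaving $B(v,2t)$.

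The ball $(v,2t)$ is not loaded, since a token hitting it would make $(v,t)$ $16$-dense for $P^0$. So paths of total value at least $1/16$ use no edge longer than $2t$. These paths stay in $B(v,4t)$.

Call an edge copy *loose* if it is not assigned to a token of radius at most $4t$, in $P(x)$ or $P(y)$ respectively. By the construction of the tokens at the ball $(v,4t)$, the sum of capacity times length over the loose copies inside $B(v,4t)$ is less than $2\cdot4t/256=t/32$. Hence the loose copies on one of our paths have total length less than $t/2$.

We turn this path into a walk. Loose copies are kept. On reaching any other copy, go to the center of its token, and from there to the far end of the last copy on the path that is assigned to the same token. This step has length at most twice the radius of the token, and no token is used twice.

Let $\ell$ be the length of the walk and $R$ the total radius of the tokens used. The ends of the walk are more than $t$ apart, so $t<\ell\le t/2+2R$, and thus $R\ge\ell/4$. One of $P(x)$ and $P(y)$ contributes at least $\ell/8$ to $R$. Divide $[0,\ell]$ into at most $2\ell/t$ intervals of length at most $t$. In one of them, the walk visits tokens of this set with total radius at least $t/16$.

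These tokens have radius at most $4t$, and their centers lie in $B(v,8t)$. So a walk from $v$ of length at most $9t$ visits them all. This is a fine $16$-certificate, although $(v,t)$ is dark. ∎

The last step merges nearby unsatisfied nodes scale by scale, as the greedy algorithm of Gupta and Kumar [11] does. We count the merges by a variant of the isolating-cut argument [4].

**Lemma 12** *There is an edge set $Y'$ with $c(Y')=O(c\cdot y)$ such that $F^0\cup Y\cup Y'$ connects every pair of $D$.*

*Proof.* Let $\sigma_i:=2^{12i}$ for $i\in\mathbb Z$. *Band $i$* of a node $s$ consists of the balls $(s,t)$ with $\sigma_{i-1}<\varphi(s,t)\le\sigma_i$. By (P1), their radii form a finite, non-empty run of consecutive powers of two. A band is *bright* if all its balls are.

We start with the graph $F^0\cup Y$ and add edges in phases. A node is *active* if it belongs to a pair of $D$ that is not yet connected. We call the other node of such a pair its *partner*. Partners are active as well. At the start of phase $i$ we require the following.

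- (a) Any two active nodes at $c$-distance at most $32\sigma_i$ are connected.
- (b) An active node whose band $i$ is bright is connected to the anchors of this band.

Both conditions hold for sufficiently small $i$. Then distinct nodes are too far apart for (a), and the anchors in (b) coincide with the node itself. For sufficiently large $i$, condition (a) implies that no node is active.

Consider phase $i$. Call $e$ *expensive* if $c(e)>\sigma_{i-1}/100$. Let $\mu_i$ be the total $y$-value of the expensive edges, and let $z$ be the sum of $x$ and the restriction of $y$ to the other edges. Let $(s,t)$ be a dark ball in band $i$ or higher, and let $U$ be its set from Lemma 11. By (P4), every edge of $\delta(U)$ that is longer than $t$ is expensive. Hence

$$z(\delta(U))<1/8 .\tag{2}$$

**At most $4\mu_i$ components contain active nodes.** Let $h$ be the number of these components. Choose an active node in each, and let $R$ consist of the chosen nodes and one partner for each. Thus $|R|\le2h$.

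For $s\in R$, let $(s,t_s)$ be the smallest dark ball at $s$ in band $i$ or higher. It exists because very large balls are not dense. Let $U_s$ be its set from Lemma 11. Order $R$ by non-decreasing $t_s$, and let $C_s$ be $U_s$ minus all earlier sets. The sets $C_s$ are disjoint and cover $R$.

We claim that $s\in R\cap C_{s'}$ implies that $s$ and $s'$ are connected. Put $t:=t_{s'}$. Then $t\le t_s$ and $\rho(s,s')\le2t$.

- If $\varphi(s',t)\le8\sigma_i$, then $c(s,s')\le2\varphi(s',2t)\le32\sigma_i$, and (a) applies.
- Otherwise, (P1) and (P2) show that $\varphi(s,t/2)$ and $\varphi(s',t/2)$ are both at least $\varphi(s',t)/6>\sigma_i$. So, at both nodes, all balls from band $i$ up to radius $t/2$ are bright. By (b) and Lemma 10, the two nodes are connected to the anchors of $(s,t/2)$ and $(s',t/2)$, respectively. These balls are adjacent, so their anchors are connected.

This proves the claim. It follows that the $h$ chosen nodes lie in $h$ different sets $C_s$, and that none of them shares its set with its partner. Each of these $h$ sets therefore occurs in a constraint of (LP). An edge leaves at most two of the sets $C_s$, and if it leaves one, it lies in some $\delta(U_{s'})$. With (2) we obtain

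$$h\le\sum_{s\in R}(x+y)(\delta(C_s))\le2\sum_{s\in R}z(\delta(U_s))+2\mu_i\le\frac h2+2\mu_i .$$

Thus $h\le4\mu_i$.

**Establishing (b) for $i+1$.** If bands $i$ and $i+1$ of an active node are both bright, then (b) carries over by Lemma 10. Let $A$ be the set of active nodes whose band $i+1$ is bright and whose band $i$ is not. Choose a maximal subset $A'\subseteq A$ with pairwise $c$-distances greater than $8\sigma_i$.

Each $s\in A'$ has a dark ball in band $i$. By (P3) and (P1), the corresponding set $U$ lies within $c$-distance $4\sigma_i$ of $s$. So these sets are disjoint, and by (a) each separates its node from a partner. By (2), the expensive edges leaving each set have $y$-value at least $7/8$. Hence $|A'|\le3\mu_i$. Join each node of $A'$ to an anchor of its band $i+1$, at cost at most $2\beta\sigma_{i+1}$ per node.

Now let $s\in A\setminus A'$. Some $s'\in A'$ has $c(s,s')\le8\sigma_i$, and the two nodes are connected by (a). Choose a radius $t$ with $\sigma_{i+1}/4<\varphi(s,t)\le\sigma_{i+1}/2$. Since $\varphi(s,t)>100\,c(s,s')$, property (P4) gives $\rho(s,s')<t$. By (P2), the ball $(s',t)$ lies in band $i+1$ of $s'$. It is adjacent to $(s,t)$, and both are bright. So $s$ is connected to the anchors of its own band $i+1$.

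**Establishing (a) for $i+1$.** While two active nodes in different components have $c$-distance at most $32\sigma_{i+1}$, join them. This adds at most $h\le4\mu_i$ edges.

Phase $i$ thus costs $O(\sigma_{i+1}\mu_i)$. The lemma follows from

$$\sum_i\sigma_{i+1}\mu_i=\sum_{e\in E}y_e\sum_{i:\ \sigma_{i-1}<100c(e)}\sigma_{i+1}=O(c\cdot y).\qquad∎$$

**Theorem 13** *There is an absolute constant $\alpha$ with the following property. Given an instance of tsSF with order-preserving metrics and any feasible rational solution of (LP), the rounding of* **Algorithm tsSF** *computes in deterministic polynomial time a feasible solution with*

$$c^0(F^0)\le\alpha\,c^0\cdot x\qquad\text{and}\qquad c^k(F^k)\le\alpha\,c^k\cdot y^k\quad\text{for all }k\in[m].$$

*In particular,* **Algorithm tsSF** *is an $\alpha$-approximation algorithm for tsSF with order-preserving metrics, and (LP) has integrality gap at most $\alpha$ on these instances.*

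*Proof.* The first bound follows from Lemmas 6 and 7. By Lemmas 10 and 12, $F^0$ has a completion of cost $O(c^k\cdot y^k)$ in scenario $k$. The Steiner forest algorithm finds one that costs at most twice as much. None of the lemmas uses optimality of the fractional solution. ∎

**Corollary 14** *For order-preserving metrics and explicitly listed scenarios, there is an $\alpha$-approximation algorithm for minimizing $c^0(F^0)+\max_kc^k(F^k)$.*

*Proof.* Minimize $c^0\cdot x+\max_kc^k\cdot y^k$ subject to the constraints of (LP), and apply Theorem 13. ∎

## 5 Conclusion

A common distance order at every node is enough for a constant-factor approximation of two-stage stochastic Steiner forest. With any fixed multiplicative slack in this order, the problem becomes as hard as label cover. The algorithm needs the exact order only for Lemma 3, so Theorem 13 also holds for every other family of metrics that comes with such a reference metric.

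Three questions remain open. The first is whether a small constant can be achieved, perhaps by local search as in [17]. The second is whether the result extends to more than two stages. The third is whether it extends to capacitated cables that may be installed in both stages and lead to a given sink.
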